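# Which trace-form entropies can be extensive on all subsystems? A classification and a ln ln N law for systems of finite-state elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized entropies $S_g=\sum_i g(p_i)$ are meant to restore extensivity in strongly correlated systems, and Hanel and Thurner sorted them into classes $(c,d)$. We ask which classes can be extensive on *all* large subsystems of one system, in the sense that the entropy per element stays between two positive constants. The elements have $Q<\infty$ states and may be arbitrarily correlated. For concave $g$ with $g(x)\sim\kappa x^c(\ln 1/x)^d$, we answer the question completely for infinite systems. On classical marginals only the Boltzmann-Gibbs class $(1,1)$ is possible. If entropy counts accessible states, the only further classes are $(1-1/k,0)$, $k=2,3,\dots$. On quantum reduced states the further classes are those with $c<1-1/(Q-1)$, or with $c=1-1/(Q-1)$ and $d\ge0$. Finite classical systems behave differently. For $c<1$ and $N$ elements with total entropy of order $N$, the least possible worst-case violation of $S(A\cup B)=S(A)+S(B)$ is of exact order $\ln\ln N$. For state counting, a fixed entropy per element on all macroscopic subsystems is attainable exactly when $c<1$ or $(c,d)=(1,1)$.

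---

The main argument for generalized entropies is thermodynamic. When correlations confine a system to a small part of its phase space, the Boltzmann-Gibbs (BG) entropy ceases to be extensive. One then looks for another functional for which the entropies of two subsystems add up to the entropy of their union. Hanel and Thurner [1] took this requirement as their starting point. They classified trace-form entropies obeying the first three Khinchin axioms by two scaling exponents $(c,d)$, with representatives $S_{c,d}\propto\sum_i\Gamma(d+1,1-c\ln p_i)$.

The classification lists the candidates. It does not say which of them can meet the requirement. The standard procedure [2–5] takes a growth law $W(N)$ for the number of states and selects the entropy with $S(W(N))\propto N$. This tests one system of each size. But a system of $N$ elements has $2^N$ subsystems, whose states all derive from a single joint state and cannot be chosen independently.

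Earlier work on this constraint concerns particular models. Tsallis, Gell-Mann and Sato [6] imposed additivity of the Tsallis entropy on a permutation-symmetric binary model, and found that the model exists only up to a finite size. For exchangeable binary models the BG entropy remains extensive [7]. Tsallis entropies are extensive on blocks of critical quantum chains [8] and in certain Dicke states [9].

In this paper we allow all joint states, with no symmetry, stationarity or Hamiltonian assumed. We determine which classes can be extensive in an infinite system, and how closely a finite classical system can approach extensivity. Formal statements and proofs are in the Supplementary Information (SI).

## Extensivity on all subsystems

As in [1], $g$ is *admissible* if it is continuous and concave on $[0,1]$ and $g(0)=0$. We normalize $g(1)=0$ by subtracting a linear function, which shifts all entropies by one constant. The entropy of $W$ equally likely states is
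$$\varphi(W)=W g(1/W).$$
An admissible $g$ is *of type* $(c,d)$, with $0<c\le1$, if $g(x)\sim\kappa x^c(\ln 1/x)^d$ as $x\to0$ for some $\kappa>0$. Equivalently,
$$\varphi(W)\sim\kappa\,W^{1-c}(\ln W)^d. \tag{1}$$
The function $\Gamma(d+1,1-c\ln x)$ has this behavior. So do the functions defining the BG, Tsallis, Kaniadakis and stretched-exponential entropies.

Each element has $Q\ge2$ states, $\Sigma=\{0,\dots,Q-1\}$. A subsystem is a finite set $A$ of elements. There are three usual ways to assign it an entropy.

- **Classical.** The elements are random variables $X_i\in\Sigma$, and $S(A)=\sum_x g(\mathbb P(X_A=x))$.
- **Counting.** A nonempty set $\Omega$ of configurations is accessible, $W_A$ is the number of their distinct restrictions to $A$, and $S(A)=\varphi(W_A)$. Extensivity is formulated in [1] in terms of such numbers of states.
- **Quantum.** Each element has Hilbert space $\mathbb C^Q$, the reduced density matrices are $\rho_A$, and $S(A)=\operatorname{Tr}g(\rho_A)$.

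We call $S_g$ *extensive above scale* $\ell$, with constants $0<a\le b$, if
$$a|A|\le S(A)\le b|A|\qquad\text{for every subsystem with }|A|\ge\ell. \tag{2}$$
On an infinite system, *extensive* means that (2) holds for some $\ell,a,b$. The BG entropy satisfies (2) whenever single-site conditional probabilities are bounded away from zero, as in ordinary Gibbs states.

## Classification of infinite systems

Table 1 lists the types that are extensive on some infinite system (SI, Theorem 1).

| Setting | Possible types besides $(1,1)$ | Realized by |
|---|---|---|
| classical | none | – |
| counting | $(1-1/k,\,0)$, $k=2,3,\dots$ | at most $k$ excited elements |
| quantum | $c<1-\frac1{Q-1}$ with any $d$; $c=1-\frac1{Q-1}$ with $d\ge0$ | fractal mixtures of pure product states |

*Table 1. The lists are exact. The stretched-exponential types $(1,d)$, $d\ne1$, appear in none of them.*

The obstructions hold for every admissible $g$, without assumption (1). In the classical setting extensivity alone forces $\varphi(W)\asymp\ln W$, where $\asymp$ means equality up to constant factors for large arguments. In the counting setting it forces either this or a power law $W^{1/k}$. In these two settings the growth of $\varphi$ is therefore derived from extensivity, with no scaling hypothesis.

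## Finite systems and the ln ln N law

For a classical system on $[N]=\{1,\dots,N\}$, define the *defect*
$$\Delta=\max_{A\cap B=\emptyset}\big|S(A\cup B)-S(A)-S(B)\big|.$$
Types $(1,d)$ with $d<1$ are excluded at once, since $S([N])\le\varphi(Q^N)=o(N)$. For the remaining non-BG types, that is $c<1$ or $c=1<d$, every system satisfies
$$\frac{S([N])}{N}\le C\,\frac{\Delta}{\ln\ln N}+o(1) \tag{3}$$
(SI, Theorem 2). For $c<1$ this is sharp. Given $s>0$, there are binary systems with
$$S(A)=s|A|+O(\ln\ln N)\qquad\text{for all }A\subseteq[N]. \tag{4}$$
They are obtained by drawing a hidden integer $j$ with probability $p_j$, where $g(p_j)\propto1/j$, and displaying the $j$-th word of a random code. For $c=1<d$ we prove (4) with an additional error $o(|A|)$. In both cases the smallest scale above which (2) can hold, with fixed $a<b$, is of order $\ln\ln N$.

Counting is more restrictive. The relation $\varphi(W_A)=s|A|+o(N)$ can hold for all $A\subseteq[N]$ if and only if $c<1$ or $(c,d)=(1,1)$ (SI, Theorem 3). Every power law faster than linear is thus compatible with extensivity on macroscopic subsystems, while stretched-exponential growth is not.

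## Special cases

- **Exactly additive Tsallis models.** Setting $\Delta=0$ in (3) bounds the size of any such model with a given positive entropy per element and index in $(0,1)$. A maximal size, as found in [6], is unavoidable.
- **Strips.** Allowing at most $k$ excited elements gives $c=1-1/k$ [2, 6]. By Table 1 these examples already exhaust the non-BG types of infinite counting systems.
- **Qubits.** For $Q=2$ only the BG type survives. The block extensivity found in [8] cannot extend to arbitrary subsystems, in that state or in any other.
- **Higher spins.** The Dicke states of [9] reach $c=1-2/(Q-1)$. For $Q\ge3$ the largest possible index below one is $1-1/(Q-1)$. The uniform mixture of all states $\psi\otimes\psi\otimes\cdots$ attains it, since there $S(A)=\varphi\big(\binom{|A|+Q-1}{Q-1}\big)$.

## A note on the thermodynamic limit

On a lattice $\mathbb Z^D$ one may prefer to test only van Hove sequences. These are sequences of finite sets $\Lambda_n$, not necessarily connected, whose surface-to-volume ratio tends to zero. Suppose that $S(\Lambda_n)\asymp|\Lambda_n|$ along each of them.

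Then there is an $L$ such that $1/L\le S(\Lambda)/|\Lambda|\le L$ for all nonempty finite unions $\Lambda$ of grid cubes of side $L$. Otherwise, one violating union for each $L$ would form a van Hove sequence contradicting the assumption. Regarding the cubes as elements, Theorem 1 applies with $Q$ replaced by $Q^{L^D}$. The classical and counting restrictions are unchanged, and the quantum restriction becomes $c<1$ or $(c,d)=(1,1)$.

## A note on Rényi and group entropies

The counting results depend only on the values of the entropy on uniform distributions. Theorem 1(ii) holds for any entropy for which $\varphi(W)$ is nondecreasing and $o(W)$, and Theorem 3 holds if (1) is satisfied as well. This covers Rényi entropies and group entropies [4] with such a $\varphi$. The classical and quantum results use the concave trace form.

## Discussion

A growth law $W(N)$ singles out a candidate entropy, but it does not decide whether that entropy is extensive on the parts of the system. In an infinite classical system no entropy other than one of BG growth can be. The obstruction sets in very slowly, however: for $c<1$ the optimal defect grows only like $\ln\ln N$. Quantum elements with $Q\ge3$ can avoid the obstruction altogether, because they have a continuum of pure states.

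Hanel and Thurner closed [1] by proposing that complex systems belong to the range $0<c<1$. Theorem 3 makes this precise for state counting: among non-BG types, this is exactly the range compatible with extensivity on all macroscopic subsystems.

Our results do not restrict extensivity along a single family of blocks. We leave open the exact order of the defect for $c=1<d$, and the smallest scale of extensivity in finite counting and quantum systems.

---

# Supplementary Information

Constants $C$ may change from line to line. They depend only on $g$, $Q$ and, where present, $s$.

For admissible $g$ the ratio $g(x)/x$ is nonincreasing. Hence $g$ is subadditive and $\varphi$ is nondecreasing. Continuity at zero gives $\varphi(W)=o(W)$. Since $S_g[p]=\sum_ip_i\varphi(1/p_i)$, a distribution with at most $W$ nonzero entries satisfies
$$\varphi(1/\max_ip_i)\le S_g[p]\le\varphi(W), \tag{5}$$
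where the upper bound is Jensen's inequality.

We use three standard matrix facts [10]:

- The map $\rho\mapsto\operatorname{Tr}g(\rho)$ is concave.
- $\operatorname{Tr}g(\rho)\le\sum_ig(\rho_{ii})$ in any orthonormal basis.
- $\operatorname{Tr}g(\rho+\rho')\le\operatorname{Tr}g(\rho)+\operatorname{Tr}g(\rho')$ for $\rho,\rho'\ge0$ with $\rho+\rho'\le\mathbb 1$ (Rotfel'd's inequality).

## Lemma 1 and proof

Long sequences of random variables are known to contain highly regular subsequences; see for example [11]. We need a quantitative form, which follows from an energy argument of the kind used for weak regularity [12].

**Lemma 1.** *Let $X_1,\dots,X_N$, $N\ge2$, take values in $\Sigma$, and let $n\le N^{1/4}$. There are distinct indices $i_1,\dots,i_n$ such that the law of $(X_{i_1},\dots,X_{i_n})$ is within $\ell^1$-distance $3nQ^n/\sqrt{\ln N}$ of a mixture of i.i.d. laws.*

*Proof.* Let $\xi_i(x)=\mathbf 1\{X_i=x\}$, a unit vector in $L^2(\mathbb P;\mathbb R^\Sigma)$. For nonempty $V\subseteq[N]$ let $\mu_V$ be the average of the $\xi_i$ over $V$. It is a random probability vector. Put $\lambda=2/\ln N$, and choose $V$ to maximize
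$$\|\mu_V\|^2+\lambda\ln|V|.$$
Comparison with $[N]$ gives $|V|\ge\sqrt N$. Write $\mu=\mu_V$.

Given $Z$ with $\|Z\|\le1$, split $V$ into $V_+$ and $V_-$ according to the sign of $\langle Z,\xi_i-\mu\rangle$. Let $v_\pm=|V_\pm|/|V|$, omitting an empty part. By maximality,
$$\sum_\pm v_\pm\|\mu_{V_\pm}-\mu\|^2=\sum_\pm v_\pm\|\mu_{V_\pm}\|^2-\|\mu\|^2\le\lambda\sum_\pm v_\pm\ln\frac1{v_\pm}\le\lambda .$$
Therefore
$$\frac1{|V|}\sum_{i\in V}|\langle Z,\xi_i-\mu\rangle|=\sum_\pm v_\pm|\langle Z,\mu_{V_\pm}-\mu\rangle|\le\sqrt\lambda. \tag{6}$$

Draw $i_1,\dots,i_n$ independently and uniformly from $V$. For a word $x\in\Sigma^n$,
$$\prod_j\xi_{i_j}(x_j)-\prod_j\mu(x_j)=\sum_j\Big(\prod_{l<j}\xi_{i_l}(x_l)\Big)\big(\xi_{i_j}(x_j)-\mu(x_j)\big)\prod_{l>j}\mu(x_l).$$
The $\mathbb P$-expectation of the $j$-th term is $\langle Z,\xi_{i_j}-\mu\rangle$, where $\|Z\|\le1$ and $Z$ does not depend on $i_j$. By (6), the $\ell^1$-distance from the law of the selected variables to $\mathbb E\mu^{\otimes n}$ has mean at most $nQ^n\sqrt\lambda$. The indices are distinct with probability at least $1/2$. Some distinct choice therefore gives distance at most $2nQ^n\sqrt\lambda$. ∎

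## Theorem 1 and proof

**Theorem 1.** *Let $g$ be admissible and $Q\ge2$. An infinite system on which $S_g$ is extensive exists*

*(i) in the classical setting, if and only if $\varphi(W)\asymp\ln W$;*

*(ii) in the counting setting, if and only if $\varphi(W)\asymp\ln W$ or $\varphi(W)\asymp W^{1/k}$ for an integer $k\ge2$;*

*(iii) in the quantum setting, only if $\varphi(W)\asymp\ln W$ or $\liminf_{W\to\infty}\varphi(W)/W^{1/(Q-1)}>0$. For $g$ of type $(c,d)$ this condition is also sufficient.*

The integrality behind (ii) is the phenomenon that Guingona and Hill [13] established for VC-density over indiscernible sequences. We give a direct argument that yields the two-sided bound needed here. The states in (iii) follow an idea of Castro-Alvaredo and Doyon [14], who related the Rényi entropies of such mixtures to a fractal dimension.

*Proof.* If $\varphi\asymp\ln$, independent uniform elements have $S(A)=\varphi(Q^{|A|})\asymp|A|$ in all three settings.

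**Necessity in (i) and (iii).** Suppose a quantum system satisfies (2). As in [15], measure each element with a fixed informationally complete measurement having finitely many outcomes. The outcome law of $n$ elements determines their density matrix, and this correspondence commutes with permutations.

Apply Lemma 1 to the outcomes, with $n$ fixed and $N\to\infty$. The density matrices of the selected $n$-tuples have a limit point, which is permutation invariant. By continuity its marginals satisfy (2). A diagonal argument in $n$ gives consistent permutation-invariant states $\tau_m$ with
$$am\le\operatorname{Tr}g(\tau_m)\le bm\qquad(m\ge\ell).$$
By the quantum de Finetti theorem [15], such a family has the form $\tau_m=\int\sigma^{\otimes m}\,d\nu(\sigma)$, with $\nu$ a probability measure on one-element states. For a classical system, Lemma 1 and the classical de Finetti theorem give the same conclusion with diagonal $\sigma$.

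Suppose that $\nu$ gives positive weight to mixed states. Then for some $\lambda<1$ the set $\{\|\sigma\|\le\lambda\}$ has weight $v>0$. Concavity and (5) give
$$v\,\varphi(\lambda^{-m})\le bm,\qquad am\le\varphi(Q^m).$$
Since $\varphi$ is monotone, $\varphi\asymp\ln$.

Otherwise $\nu$ is carried by pure states. In the classical case $\tau_m$ then has rank at most $Q$, contradicting the lower bound $am$. In the quantum case $\tau_m$ is supported on the symmetric subspace, whose dimension is at most $(m+1)^{Q-1}$. Hence $am\le\varphi((m+1)^{Q-1})$, which gives the second alternative in (iii).

**Sufficiency in (iii).** Let $g$ be of type $(c,d)$ and satisfy the second alternative. Then $c<1$. With $k=Q-1$ and $\gamma=1/(1-c)$, either $\gamma<k$, or $\gamma=k$ and $d\ge0$. In both cases
$$h(j)=2\gamma j-\gamma d\log_2j$$
has increments in $[0,2k]$ for large $j$, and so has $\lfloor h(j)\rfloor$. We can therefore choose integers $n_j=h(j)+O(1)$ with $n_0=0$ and $0\le n_{j+1}-n_j\le2k$. By (1), $M_j=2^{n_j}$ satisfies $\varphi(M_j)\asymp4^j$.

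Start with the cube $[0,1]^{2k}\subset\mathbb C^k$. In every retained dyadic cube of side $2^{-j}$, retain $2^{n_{j+1}-n_j}$ of its $2^{2k}$ children. Let $\nu$ be the law of the limit point of a uniformly chosen nested sequence of retained cubes. At each level $j$ we have $\nu=M_j^{-1}\sum_I\nu_I$, where $\nu_I$ is a probability measure on the retained closed cube $I$. Set
$$\psi_z=\frac{(1,z)}{\sqrt{1+|z|^2}},\qquad\rho_m=\int\big(|\psi_z\rangle\langle\psi_z|\big)^{\otimes m}d\nu(z).$$
Taking $\rho_A=\rho_{|A|}$ defines an infinite system. We have
$$1-|\langle\psi_z,\psi_w\rangle|^2=\frac{|z-w|^2+|z|^2|w|^2-|\langle z,w\rangle|^2}{(1+|z|^2)(1+|w|^2)}$$
and $0\le|z|^2|w|^2-|\langle z,w\rangle|^2\le|z|^2|z-w|^2$. On the unit cube this gives
$$(1+2k)^{-2}|z-w|^2\le1-|\langle\psi_z,\psi_w\rangle|^2\le|z-w|^2. \tag{7}$$

Let $4^j\le m<4^{j+1}$, with $j$ large. The nonzero spectrum of $\rho_m$ is that of the integral operator on $L^2(\nu)$ with kernel $\langle\psi_z,\psi_w\rangle^m$. By the Schur test and (7),
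$$\|\rho_m\|\le\sup_z\frac1{M_j}\sum_Ie^{-4^j\operatorname{dist}(z,I)^2/C}\le\frac C{M_j}.$$
Thus (5) gives $\operatorname{Tr}g(\rho_m)\ge\varphi(M_j/C)\asymp m$.

For the upper bound write $\rho_m=M_j^{-1}\sum_I\rho_I$, and fix a point $z_I$ in each $I$. Decompose the symmetric subspace by the number $l$ of factors orthogonal to $\psi_{z_I}$. The $l$-th part has dimension at most $(l+1)^k$. In the state $\psi_z^{\otimes m}$ with $z\in I$, the number $l$ is binomial, with mean at most $8k$ by (7). So the diagonal entries of $\rho_I$ in the $l$-th part are at most $(8k)^l/l!$.

Since $g$ is of type $(c,d)$, we have $g(xy)\le Cy^{c/2}g(x)$ for $x\le1/2$ and $y\le1$. Hence
$$\operatorname{Tr}g(\rho_I/M_j)\le Cg(1/M_j)\sum_{l\ge0}(l+1)^k\Big(\frac{(8k)^l}{l!}\Big)^{c/2}\le Cg(1/M_j).$$
Rotfel'd's inequality now gives $\operatorname{Tr}g(\rho_m)\le C\varphi(M_j)\asymp m$.

**Part (ii).** The configurations with at most $k$ nonzero entries have $W_A\asymp|A|^k$. This proves sufficiency.

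Conversely, assume (2), and label infinitely many elements by $\mathbb N$. Color each set $\{i_1<\dots<i_n\}$ by the set of words $\{(x_{i_1},\dots,x_{i_n}):x\in\Omega\}$. Ramsey's theorem gives infinite sets $V_1\supseteq V_2\supseteq\cdots$ such that all $n$-subsets of $V_n$ have the same color $L_n\subseteq\Sigma^n$. Deleting any fixed position maps $L_n$ onto $L_{n-1}$. So $w_n=|L_n|$ is nondecreasing and $w_{m+n}\le w_mw_n$. By (2), $\varphi(w_n)\asymp n$.

Let $\lambda=\lim w_n^{1/n}=\inf w_n^{1/n}$. If $\lambda>1$, then $\lambda^n\le w_n\le Q^n$, and $\varphi\asymp\ln$.

Suppose $\lambda=1$. The language $\bigcup_nL_n$ is closed under taking subsequences. By Higman's lemma [16], every set of words over a finite alphabet has finitely many minimal elements in the subsequence order. The language is therefore defined by finitely many forbidden subsequences. It is recognized by a finite automaton, so $\sum_nw_nz^n$ is a rational function.

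This series has radius of convergence one and diverges at $z=1$. It is thus asymptotic to $B(1-z)^{-k-1}$ as $z\uparrow1$, for some $B>0$ and some integer $k\ge0$. The Tauberian theorem for monotone coefficients [17] gives $w_n\sim Bn^k/k!$. Since $\varphi(w_n)\asymp n$, we have $k\ge1$, and monotonicity gives $\varphi(W)\asymp W^{1/k}$. Finally $k\neq1$, because $\varphi(W)=o(W)$. ∎

## Lemma 2 and proof

In this section and the next, $g$ is of type $(c,d)$ with $c<1$ or $c=1<d$.

Let $x_0$ be the least maximizer of $g$. Replacing $g(x)$ by $g(\min(x,x_0))$ changes every entropy by at most $g(x_0)/x_0$, and this affects none of the assertions below. In the proofs we may therefore take $g$ concave and nondecreasing on $[0,\infty)$. Then
$$0\le g(x+y)-g(x)\le g(y),\qquad C^{-1}\le\frac{\varphi(W)}{W^{1-c}(\ln eW)^d}\le C\quad(W\ge1). \tag{8}$$

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there are an integer $K\ge3$ and a function $\eta(m)=o(m)$ with the following property. For every permutation-invariant law on $\Sigma^n$, $n=Km$, the entropies $S_m$ and $S_n$ of $m$ and of $n$ coordinates satisfy*
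$$S_m\le\frac\varepsilon K\,S_n+\eta(m).$$

*Proof.* It suffices to treat large $m$. Let $T_t\subseteq\Sigma^n$ be the set of words with empirical distribution $t$, and let $\pi_t$ be its probability. The law is uniform on each $T_t$, so
$$S_n=\sum_t\pi_t\,\varphi(|T_t|/\pi_t).$$
Let $Y$ consist of the first $m$ letters of a uniform word from $T_t$. Denote its law by $u_t$ and expectation by $\mathbb E_t$. The marginal on $m$ coordinates is $\sum_t\pi_tu_t$.

*Case $c<1$.* Call $y\in\Sigma^m$ *simple* if all but at most one of its letters agree. There are at most $Q^2m$ simple words. By concavity they contribute at most $\varphi(Q^2m)=o(m)$ to $S_m$.

Write $u_t(y)=R_t(y)/|T_t|$, where $R_t(y)$ counts the completions of $y$ to a word of $T_t$. With $\beta=(1-c)/2$, (8) gives $\varphi(W/R)\le CR^{-\beta}\varphi(W)$ for $1\le R\le W$. By subadditivity, the non-simple words contribute at most
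$$C\sum_t\pi_t\,\varphi(|T_t|/\pi_t)\;\mathbb E_t\big[\mathbf 1\{Y\text{ not simple}\}\,R_t(Y)^{-\beta}\big].$$

If the last $n-m$ letters are not all equal, then $R_t(Y)\ge n-m\ge m$. If they are all equal, their common value is the majority letter of $t$, because $K\ge3$. For $Y$ to be non-simple there must then be $l\ge2$ positions carrying other letters, all among the first $m$. This has probability at most $(m/n)^l\le K^{-2}$. Consequently
$$S_m\le C\,(K^{-2}+m^{-\beta})\,S_n+\varphi(Q^2m).$$
Take $K\ge2C/\varepsilon$ and $m$ large.

*Case $c=1<d$.* Put $I=-\ln u_t(Y)$. By subadditivity and (8),
$$S_m\le\sum_t\pi_t\,\mathbb E_t\varphi(e^I/\pi_t)\le C\sum_t\pi_t\varphi(1/\pi_t)+C\sum_t\pi_t\,\mathbb E_tI^d .$$
There are at most $(n+1)^Q$ values of $t$, so the first sum is $O(\ln^dn)$ by (5).

Let $h$ be the Shannon entropy of $t$, and put $J=-\ln t^{\otimes m}(Y)$. Summing $u_t(y)$ over the words with $u_t(y)<e^{-v}t^{\otimes m}(y)$ gives
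$$\mathbb P(I>J+v)\le e^{-v}.$$
Next, $J$ is the sum of $m$ numbers sampled without replacement from a population in $[0,\ln n]$ with mean $h$. A convex function of such a sum has expectation at most that under sampling with replacement [18, Theorem 4]. Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E_te^{J/\ln n}\le e^{2mh/\ln n}$. Thus
$$\mathbb P(J>2mh+v\ln n)\le e^{-v}.$$
These two tail bounds and the standard estimate $|T_t|\ge(n+1)^{-Q}e^{nh}$ give
$$(\mathbb E_tI^d)^{1/d}\le2mh+C\ln n\le\frac2K\ln|T_t|+C\ln n .$$
By (8), $\sum_t\pi_t\ln^d|T_t|\le CS_n$. Hence $S_m\le CK^{-d}S_n+C\ln^dn$, with $C$ independent of $K$. Since $d>1$, a large $K$ completes the proof. ∎

## Theorem 2 and proof

**Theorem 2.** *Let $g$ be of type $(c,d)$ with $c<1$ or $c=1<d$. Consider classical systems of $N$ elements with $Q$ states each, for large $N$.*

*(i) There are a constant $C$ and a sequence $\varepsilon_N\to0$, depending only on $g$ and $Q$, such that every system satisfies*
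$$S([N])/N\le C\Delta/\ln\ln N+\varepsilon_N .$$
*Moreover, given $a,b$ there is $\delta>0$ such that, for all large $N$, no system satisfies (2) with $\ell=\delta\ln\ln N$.*

*(ii) For every $s>0$ there are binary systems with*
$$\big|S(A)-s|A|\big|\le C\ln\ln N+e(|A|)\qquad\text{for all }A\subseteq[N].$$
*Here $e=0$ if $c<1$. If $c=1$, then $e(m)=o(m)$ is a function independent of $N$.*

*Proof of (i).* Fix $\varepsilon$, and take $K$ and $\eta$ from Lemma 2. Let $n=Km$ be the largest multiple of $K$ not exceeding $\theta\ln\ln N$, where $\theta>0$ is a small constant.

By (8), $|g(x)-g(y)|\le C|x-y|^{c/2}$. If two laws on $\Sigma^n$ are at $\ell^1$-distance $\zeta$, the entropies of corresponding marginals therefore differ by at most $CQ^n\zeta^{c/2}$. For $\zeta=3nQ^n/\sqrt{\ln\sqrt N}$ and $\theta=\theta(c,Q)$ small enough, this tends to zero. By Lemmas 1 and 2, every set of at least $\sqrt N$ elements thus contains a set $B$ of size $n$ such that
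$$S(A)\le\frac\varepsilon KS(B)+\eta(m)+2\qquad\text{for all }A\subset B\text{ with }|A|=m. \tag{9}$$

For the second assertion take $\varepsilon=a/(2b)$. If (2) held with $\ell\le m$, then (9) would give $am\le am/2+o(m)$. So $\delta=\theta/(2K)$ works.

For the first assertion take $\varepsilon=1/2$. Splitting $B$ into $K$ sets of size $m$ gives
$$S(B)\le\tfrac12S(B)+K(\eta(m)+2+\Delta),$$
so $S(B)\le2K\Delta+o(n)$. Remove disjoint sets $B$ of this kind until fewer than $\sqrt N$ elements remain, and split the remainder into single elements. Reassembling the pieces costs at most $\Delta$ each. Hence
$$S([N])\le\frac Nn\big((2K+1)\Delta+o(n)\big)+\sqrt N\,(\varphi(Q)+\Delta).$$
Division by $N$ proves the claim. ∎

We use McDiarmid's inequality [19] in the following form. If changing the $j$-th of a family of independent variables changes a function by at most $c_j$, then each one-sided deviation $v$ from the mean has probability at most $\exp(-2v^2/\sum_jc_j^2)$.

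*Proof of (ii).* **The system.** Put $s_0=s/\ln2$ if $c<1$, and $s_0=s(d-1)/(d\ln2)$ if $c=1$. For $j\ge j_0$ define $p_j$ by $g(p_j)=s_0/j$. Then
$$p_j\asymp(j\ln^dj)^{-1/c},\qquad\text{and }p_j\sim\frac{s_0}{\kappa j\ln^dj}\text{ if }c=1.$$
These numbers are summable. Take $j_0$ large, put $p_j=0$ for $1<j<j_0$, and give the remaining mass to $p_1$.

Choose independent uniform words $w_1,w_2,\ldots\in\{0,1\}^N$. Once the words are fixed, the system is in state $w_j$ with probability $p_j$. Below, $\mathbb P$ and $\mathbb E$ refer to the choice of words. Fix $A$, and write $m=|A|$ and $M=2^m$.

**Upper bound.** Let $G(H)=\sum_{j\le H}g(p_j)=s_0\ln H+O(1)$ and $R_M=\sum_{j>M}p_j$. For every choice of words, subadditivity and concavity give
$$S(A)\le G(M)+Mg(R_M/M). \tag{10}$$
If $c<1$, then $R_M\le CMp_M$ for large $M$, and the right side is $sm+O(1)$. If $c=1$, then
$$R_M\sim\frac{s_0(\ln M)^{1-d}}{\kappa(d-1)},\qquad Mg(R_M/M)=R_M\varphi(M/R_M)\sim\frac{s_0\ln M}{d-1},$$
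and the right side of (10) is $sm+o(m)$.

**The mean.** Call $j$ *repeated* if $w_j$ agrees on $A$ with an earlier word. This has probability at most $j/M$. Since $g$ is nondecreasing,
$$\mathbb ES(A)\ge\sum_{j\le M}(1-j/M)\,g(p_j)=s_0\ln M-O(1).$$
For $c<1$ this matches (10).

For $c=1$, write $S(A)=\sum_jp_j\varphi(1/P_j)$, where $P_j$ is the total weight of the words agreeing with $w_j$ on $A$. We have $\mathbb E(P_j-p_j)\le1/M$. By Markov's inequality, $P_j\le p_j+m/M$ with probability at least $1-1/m$. For large $j$ this bound is at most $2m/\min(j,M)$. Therefore, for large $m$,
$$\mathbb ES(A)\ge\Big(1-\frac1m\Big)\Big[\sum_{e^{\sqrt m}\le j\le M}p_j\,\varphi\Big(\frac j{2m}\Big)+R_M\,\varphi\Big(\frac M{2m}\Big)\Big].$$
The two terms in brackets are asymptotic to $s_0\ln M$ and $s_0\ln M/(d-1)$. So $\mathbb ES(A)\ge sm-o(m)$.

**All subsystems at once.** Let $C_0$ be a large constant. For $m\le C_0\ln\ln N$ the assertion follows from (10) and $S(A)\ge0$. For larger $m$, set $H=\lfloor2^{m/4}\rfloor$ and $L=\lceil6\log_2N\rceil$. The probability that at least $L$ indices $j\le H$ are repeated is at most
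$$\binom HL(H/M)^L\le2^{-mL/2}\le N^{-3m}.$$

By (8), changing $w_j$ changes $S(A)$ by at most $g(p_j)$. Let $F=\mathbb E[S(A)\mid w_1,\dots,w_H]$. By symmetry, $F$ takes a single value $F_0$ when no $j\le H$ is repeated. Moving each repeated word to an unused pattern on $A$ shows that
$$|F-F_0|\le\sum_{j\le H\text{ repeated}}g(p_j).$$
A repetition occurs with probability at most $2^{-m/2}$, so $|\mathbb ES(A)-F_0|\le2^{-m/2}G(H)=O(1)$. With fewer than $L$ repetitions, the sum is at most $s_0(1+\ln L)$. In that event $F\ge\mathbb ES(A)-C\ln\ln N$.

Now apply McDiarmid's inequality to the words with $j>H$, using $c_j=s_0/j$. It applies because $S(A)$ is a uniform limit of its truncations to finitely many words. For $C_0$ large we obtain
$$\mathbb P(S(A)<F-1)\le e^{-2H/s_0^2}\le N^{-3m}.$$
There are at most $N^m$ sets of size $m$, and $\sum_{m\ge1}2N^{-2m}<1$. Some choice of words therefore gives $S(A)\ge\mathbb ES(A)-C\ln\ln N$ for all the remaining $A$. Together with (10) and the bounds on the mean, this proves (ii). ∎

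## Theorem 3 and proof

**Theorem 3.** *Let $g$ be of type $(c,d)$ and $Q\ge2$. There exist $s>0$ and sets $\Omega_N\subseteq\Sigma^N$ with*
$$\max_{A\subseteq[N]}\big|\varphi(W_A)-s|A|\big|=o(N) \tag{11}$$
*if and only if $c<1$ or $(c,d)=(1,1)$.*

Compression, random restriction and random set systems are familiar tools for studying the largest number of restrictions among sets of a given size [20, 21]. Here that number has to be controlled on every set.

*Proof.* For type $(1,1)$ take $\Omega_N=\Sigma^N$. For type $(1,d)$ with $d<1$, (11) fails because $\varphi(Q^N)=o(N)$.

**The case $c=1<d$.** Assume (11). Then $R=\ln|\Omega_N|\asymp N^{1/d}$. By the compression theorem of Alon and Frankl [20], there is a set $\Omega'\subseteq\Sigma^N$ of the same size as $\Omega_N$ which is closed under decreasing coordinates and has at most $W_A$ restrictions to each $A$.

Let $A_0$ be a largest support of a member of $\Omega'$, and put $u=|A_0|$. Then $2^u\le W_{A_0}\le e^R$, so $u=o(N)$. By (11), $\varphi(2^u)\le\varphi(W_{A_0})=o(N)$. This means that $u=o(R)$.

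Choose $A$ uniformly among the sets of size $\lceil N/2\rceil$. For large $N$, each member of $\Omega'$ is supported in $A$ with probability at least $3^{-u}$. Members supported in $A$ have distinct restrictions to $A$. Some $A$ therefore has
$$\ln W_A\ge R-u\ln3=(1-o(1))R.$$
Then $\varphi(W_A)\ge(1-o(1))sN$, whereas (11) requires $sN/2+o(N)$.

**The case $c<1$.** Fix $s>0$, and put $\gamma=1/(1-c)>1$, $k=\lfloor\gamma\rfloor$ and $r=k+1$. Choose integers $W$ with $\varphi(W)\sim sN$, so that $W=N^{\gamma+o(1)}$. By (1) and monotonicity, it suffices to achieve
$$W_A=(\alpha^\gamma+o(1))\,W\qquad\text{uniformly in }A,\quad\alpha=|A|/N. \tag{12}$$

Since $\gamma<r$, the expansion $\alpha^{\gamma-r}=\sum_{j\ge0}\beta_j(1-\alpha)^j$ has nonnegative coefficients. For $m\ge r$ put $\pi_m=\gamma\beta_{m-r}/\big(r\binom mr\big)$. The derivative of $\mathbb P(\mathrm{Bin}(m,\alpha)\ge r)$ with respect to $\alpha$ is $r\binom mr\alpha^{r-1}(1-\alpha)^{m-r}$. Summing over $m$ and integrating gives
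$$\sum_{m\ge r}\pi_m\,\mathbb P(\mathrm{Bin}(m,\alpha)\ge r)=\alpha^\gamma. \tag{13}$$
At $\alpha=1$ this shows that $(\pi_m)$ is a probability distribution.

Identify binary configurations with subsets of $[N]$. A *cluster* is the set obtained by drawing $m$ from $(\pi_m)$ and then drawing $m$ independent uniform elements. Let $\Omega_N$ consist of

- each $k$-element set, independently with probability $p=\min\big(1,W/\binom Nk\big)$;
- $W'=\max\big(0,W-\binom Nk\big)$ independent clusters.

We count the restrictions to $A$ by their size.

*Size less than $k$.* There are $O(N^{k-1})=o(W)$ of these.

*Size $k$.* Their number is binomial with parameters $\binom{|A|}k$ and $p$, because $p=1$ whenever clusters are present. Its mean is $\alpha^k(W-W')+o(W)$. This equals $\alpha^\gamma(W-W')+o(W)$, since either $\gamma=k$ or $W-W'\le N^k=o(W)$.

*Size at least $r$.* These come only from clusters. By (13), their expected number is at most $\alpha^\gamma W'$.

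For a lower bound, fix $\varepsilon>0$ and choose $m_0$ with $\sum_{m>m_0}\pi_m\le\varepsilon$. Call a cluster *short* if $m\le m_0$. With probability at least $\alpha^\gamma-\varepsilon-m_0^2/N$, a cluster is short and has at least $r$ distinct points in $A$. The probability that some other short cluster contains $r$ given points is at most $W(m_0/N)^r=o(1)$. Since $\varepsilon$ is arbitrary, the expected number of distinct restrictions of size at least $r$ is $\alpha^\gamma W'+o(W)$, uniformly in $A$.

The three counts together have mean $\alpha^\gamma W+o(W)$. Changing one cluster changes the last count by at most one. By McDiarmid's inequality for that count, and Chernoff's for the binomial one, each deviates from its mean by $\varepsilon W$ with probability at most $2e^{-\varepsilon^2W/3}$, for $\varepsilon\le1$. Because $W/N\to\infty$, a union bound over all $2^N$ sets $A$ yields (12). ∎
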